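# ON THE MEAN NUMBER OF LOCAL SOLUTIONS OF THE CELIS–DENNIS–TAPIA SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region subproblem has at most one local-nonglobal solution, whereas the Celis–Dennis–Tapia (CDT) subproblem can have arbitrarily many. We show that large numbers are exceptional. Fix arbitrary data in any dimension, and draw the two radii from an explicit heavy-tailed distribution with arbitrary medians. Then the mean number of local solutions, counted by connected components, is at most 4, and 4 is best possible. An absolute bound also holds for a randomized form of the Powell–Yuan choice of the radii. For $m\ge2$ quadratic constraints with a strictly convex positive combination, the corresponding mean is at most $(m!)^2$. These results follow from a dimension-free bound, averaged over the right-hand sides, on the stationary points of every Morse index of a homogeneous problem. That bound is sharp for $m\le2$, and it also controls the mean Betti numbers of intersections of real quadrics. The proof is an integration over the dual space.

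**Key words.** trust region subproblem, local solutions, dual space, eigenvalue sums, mixed Monge–Ampère measure

**AMS subject classifications.** 90C20, 90C26, 15A42, 14P25

## 1. Introduction

This paper is about the number of local solutions of the problem

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

subject to

$$\|d\|\le\Delta, \tag{1.2}$$

$$\|A^Td+c\|\le\xi. \tag{1.3}$$

Here $B$ is any symmetric matrix, $A\in\mathbb R^{n\times l}$, and all norms are Euclidean. Celis, Dennis, and Tapia [8] introduced this problem to compute trust region steps for equality constrained optimization. The radii $\Delta$ and $\xi$ are parameters, which the outer algorithm chooses with some freedom; see Powell and Yuan [20].

Without (1.3), there is at most one local-nonglobal solution, by a theorem of Martínez [16]. This fact underlies enumeration algorithms for problems with several balls [5]. Ai, Zhang, and Yuan [2] obtained the bound two for one general quadratic constraint, under a joint definiteness assumption.

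Less is known with two constraints. Optimality conditions are given by Yuan [23], Peng and Yuan [19], and Bomze and Overton [7], and for the homogeneous case by Song, Liu, and Xia [22]. The global solution can be computed in polynomial time [4, 21]. Chen and Yuan [9] studied how the multipliers of local solutions are distributed over the dual plane. They argued that the difficulty of the problem is governed neither by the complicated structure of this plane nor by the number of negative eigenvalues of $B$.

The available bounds on the number of solutions, however, grow with the dimension. With $m$ active constraints and generic data there are $2^m\binom nm$ complex stationary points [17]. The related topological bounds are polynomial in $n$ for fixed $m$ [3]. Pasechnik and Shapiro asked whether the number of components of an intersection of $m$ real quadrics is bounded in terms of $m$ alone. Degtyarev, Itenberg, and Kharlamov [11] showed that it is not, already for $m=3$.

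We prove that the dimension and the data disappear from such counts after averaging over the $m$ right-hand sides. Nothing else is random, and no genericity or conditioning assumption is made.

Let $N(\Delta,\xi)$ be the number of connected components of the set of local solutions of (1.1)–(1.3). In particular, every strict local solution is counted. Our main result for the CDT subproblem is that, for all $n,B,g,A,c$ and all $\Delta_0,\xi_0>0$,

$$\int_0^\infty\!\!\int_0^\infty N\big(\Delta_0\sqrt{t_1},\,\xi_0\sqrt{t_2}\big)\,\frac{2\,dt_1\,dt_2}{(1+t_1+t_2)^3}\ \le\ 4. \tag{1.4}$$

The weight is a probability density under which $\Delta_0$ and $\xi_0$ are the medians of the radii. The constant is best possible. Thus, in this average, a CDT subproblem of any size has no more local solutions than two ellipses have intersection points. Averaging is necessary, and averaging over $\xi$ alone is not sufficient.

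Inequality (1.4) is a case of a theorem on a quadratic form restricted to the unit sphere and $m$ further quadratic equations. Let the right-hand side be uniformly distributed on the convex hull of its feasible values, and identify antipodal points. Then the mean number of stationary components of Morse index $j$ is at most $\kappa_m\binom{j+m}{m}$, where

$$\kappa_1=2,\qquad \kappa_m=(m!)^2\quad(m\ge2). \tag{1.5}$$

Separable problems have $2^m\binom{j+m}m$ such components. So the bound is exact for $m\le2$, and exact up to a factor depending only on $m$ in general.

The proof writes the mean as an integral, over the dual space, of Hessian determinants of eigenvalues. We dominate the integrand by one mixed determinant of the Hessians of partial eigenvalue sums. These sums are concave, so the integral is at most a volume.

The tools are classical: the concavity is due to Fan [12], and mixed Monge–Ampère measures are treated by Passare and Rullgård [18]. The use of the inertia of a pencil to study quadrics goes back to Agrachev; see [1]. The coefficient $\binom{j+m}m$ also appears in Clarkson's bound on local minima in hyperplane arrangements [10], which is a commutative analogue of our count. Lerario [14] gave dimension-free bounds on individual Betti numbers for two quadrics, and Lerario and Lundberg [15] studied mean Betti numbers when all coefficients are Gaussian. We know of no earlier dimension-free bound on the mean number of local solutions that holds for arbitrary data.

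Section 2 collects the tools. Section 3 relates stationary points to the dual space, and section 4 proves the pointwise inequality on which everything rests. The general theorem is in section 5. It is applied to inequality constraints and the CDT subproblem in section 6. Section 7 contains two examples, and section 8 lists what remains open.

## 2. Some basic results

Let $Q_0,\dots,Q_m$ be real symmetric $p\times p$ matrices, with $m\geq1$. Define

$$q(x)=(x^TQ_1x,\dots,x^TQ_mx)^T,\qquad W=\operatorname{conv}\{q(x)\mid\|x\|=1\}, \tag{2.1}$$

and

$$Q(y)=Q_0+y_1Q_1+\dots+y_mQ_m,\qquad y\in\mathbb R^m. \tag{2.2}$$

The eigenvalues of $Q(y)$ are numbered from zero: $\theta_0(y)\le\dots\le\theta_{p-1}(y)$. We put $\sigma_k=\theta_0+\dots+\theta_{k-1}$. For a unit vector $x$, let $J=J(x)$ be the $p\times m$ matrix with columns $Q_ix-q_i(x)x$.

**Lemma 2.1** (Fan [12]). *The value $\sigma_k(y)$ is the minimum of $\sum_{a=1}^kx_a^TQ(y)x_a$ over all orthonormal $x_1,\dots,x_k$. Hence $-\sigma_k/k$ is convex, and its subgradients lie in $-W$.*

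**Lemma 2.2** (see [13, Chapter II]). *Suppose that $\theta_k(y)$ is simple, with unit eigenvector $x$, and let $H=Q(y)-\theta_k(y)I$. Then $\theta_k$ is analytic near $y$, and*

$$\nabla\theta_k(y)=q(x),\qquad\nabla^2\theta_k(y)=-2J^TH^+J, \tag{2.3}$$

*where $H^+$ is the Moore–Penrose inverse.*

For symmetric $m\times m$ matrices, let $[G_1,\dots,G_m]$ denote the coefficient of $\tau_1\cdots\tau_m$ in $\det(\sum\tau_iG_i)$. If $G_i=\sum_{e\in E_i}w_ew_e^T$, then the Cauchy–Binet formula gives

$$[G_1,\dots,G_m]=\sum_{e_1\in E_1}\cdots\sum_{e_m\in E_m}\det(w_{e_1},\dots,w_{e_m})^2. \tag{2.4}$$

The same formula shows that all coefficients of $\det(\sum\tau_iG_i)$ are nonnegative when the $G_i$ are positive semidefinite.

The next lemma is a standard property of mixed Monge–Ampère measures [18]. We include a proof.

**Lemma 2.3.** *Let $\varphi_1,\dots,\varphi_m$ be convex functions on $\mathbb R^m$ whose subgradients lie in a compact convex set $K$. If they are $C^2$ on an open set $U$, then*

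$$\int_U[\nabla^2\varphi_1,\dots,\nabla^2\varphi_m]\,dy\le m!\operatorname{vol}K. \tag{2.5}$$

*Proof.* Fix a compact set $C\subset U$ and $\varepsilon>0$. Let $K'$ be the closed $\varepsilon$-neighborhood of $K$, and let $h$ be its support function. Then $\varphi_i\le\varphi_i(0)+h$.

For large $R$, the function $\max(\varphi_i,h-R)$ equals $\varphi_i$ near $C$. It is convex, its subgradients lie in $K'$, and it differs from $h$ by a bounded function. Its mollification $\tilde\varphi_i$ keeps these three properties.

Take $\tau_i>0$ with sum $|\tau|$, and put $\varphi=\sum\tau_i\tilde\varphi_i$. The image of $\nabla\varphi$ lies in $|\tau|K'$. It contains every interior point $b$ of this set, because $\varphi(y)-b^Ty$ is coercive. The fibers of $\nabla\varphi$ are convex, so the nonempty fibers over regular values are single points. Sard's theorem and the area formula give

$$\int_{\mathbb R^m}\det\Big(\sum\tau_i\nabla^2\tilde\varphi_i\Big)\,dy=|\tau|^m\operatorname{vol}K'.$$

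The coefficients of the integrand are nonnegative, hence integrable. Comparing coefficients, we get $\int[\nabla^2\tilde\varphi_1,\dots,\nabla^2\tilde\varphi_m]\,dy=m!\operatorname{vol}K'$.

Restrict this integral to $C$ and let the mollification radius tend to zero; the Hessians converge uniformly on $C$. Then let $\varepsilon\to0$ and let $C$ exhaust $U$. □

We also use three facts on semialgebraic sets [6, Chapters 2 and 9].

- Such a set is a finite disjoint union of smooth manifolds.
- A semialgebraic map does not increase dimension.
- In a semialgebraic family, the number of connected components of a fiber is a finite, semialgebraic function of the parameter.

In particular, all counting functions below are measurable.

## 3. Structure of stationary points

We first study the homogeneous problem

$$\min\ f(x)=x^TQ_0x\quad\text{subject to}\quad\|x\|=1,\quad q(x)=b. \tag{3.1}$$

We identify $x$ with $-x$, and denote the resulting feasible set in projective space by $M_b$.

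By Sard's theorem, almost every $b$ is a regular value of $q$ on the sphere. For such $b$, the matrix $J$ has rank $m$ at each point of $M_b$. Moreover, $M_b$ is empty or a compact manifold of dimension $p-1-m$, with tangent space

$$V=\{z\mid x^Tz=0,\ J^Tz=0\}.$$

A point $x\in M_b$ is stationary if and only if there are multipliers $(y,\theta)$, necessarily unique, such that

$$Hx=0,\qquad H=Q(y)-\theta I. \tag{3.2}$$

The Hessian of $f$ on $M_b$ at $x$ is then the restriction of $2H$ to $V$. Its number of negative eigenvalues is the *Morse index* of $x$.

Stationary points need not be isolated. The following lemma shows that they nevertheless have a simple structure for almost every $b$.

**Lemma 3.1.** *For any $Q_0,\dots,Q_m$ and almost every $b$, the function $f$ on $M_b$ is Morse–Bott. That is, its stationary set is a finite disjoint union of compact connected submanifolds, and their tangent spaces are the null spaces of the Hessian.*

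*Proof.* Partition the space of pairs $(y,\theta)$ into finitely many smooth manifolds $\Sigma$ on which $H$ has constant rank. Each set

$$K_\Sigma=\{(y,\theta,x)\mid(y,\theta)\in\Sigma,\ Hx=0,\ \|x\|=1\}$$

is empty or a smooth sphere bundle over $\Sigma$. Almost every $b$ is a regular value of $q$ on the sphere and on all the $K_\Sigma$. Fix such a $b$ and a stationary point $x\in M_b$, and let $\Sigma$ contain its multipliers.

Let $(\dot y,\dot\theta,\dot x)$ be tangent to $K_\Sigma$ at $(y,\theta,x)$. Differentiating (3.2) gives

$$\dot\theta=b^T\dot y,\qquad H\dot x=-J\dot y. \tag{3.3}$$

The derivative of $q$ along this vector is $2J^T\dot x$. By regularity, it takes every value in $\mathbb R^m$.

Let $z\in V$ be a null vector of the Hessian. Then $Hz$ is orthogonal to $V$ and to $x$, so $Hz=J\alpha$ for some $\alpha$. For every tangent vector as above,

$$\alpha^TJ^T\dot x=z^TH\dot x=-z^TJ\dot y=0.$$

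Hence $\alpha=0$. The null space of the Hessian is therefore $V\cap\operatorname{Null}(H)$.

Now consider the fiber of $K_\Sigma$ over $b$, which is a manifold. If $(\dot y,\dot\theta,\dot x)$ is tangent to this fiber, then $\dot x\in V$, and $\dot x$ is a null vector of the Hessian by (3.3). Thus $H\dot x=0$, which gives $\dot y=0$ and $\dot\theta=0$. Conversely, $(0,0,z)$ is tangent to the fiber for every $z\in V\cap\operatorname{Null}(H)$.

So the fiber projects locally onto a submanifold of stationary points through $x$, whose tangent space at $x$ is the null space of the Hessian. The Hessian is nonsingular in the transversal directions. By the implicit function theorem, there are no other stationary points near $x$. Compactness completes the proof. □

The Morse index is constant on each of these submanifolds. Those of index zero form the set of local solutions.

**Definition 3.2.** For $b$ as in Lemma 3.1, let $C_j(b)$ be the number of components of Morse index $j$ of the stationary set of $f$ on $M_b$.

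We will reduce the estimate of $C_j$ to the case of a generic objective. Call $Q_0$ *regular* if its eigenvalues are distinct and, for almost every $b$, every stationary point on $M_b$ has a nonsingular Hessian and satisfies $\operatorname{Null}(H)=\operatorname{span}\{x\}$.

**Lemma 3.3.** *For fixed $Q_1,\dots,Q_m$, almost every $Q_0$ is regular. If regular matrices $Q_0^{(\nu)}$ tend to an arbitrary $Q_0$, then the corresponding counts satisfy*

$$C_j(b)\le\liminf_{\nu\to\infty}C_j^{(\nu)}(b)\quad\text{for almost every }b. \tag{3.4}$$

*Proof.* Fix a unit vector $x$ with $\operatorname{rank}J=m$. The symmetric matrices $H$ with $Hx=0$ form a space of dimension $p(p-1)/2$. Those that are singular on $x^\perp$ or on $V$ form a proper algebraic subset, since $I-xx^T$ is not among them. So the corresponding quadruples $(x,y,\theta,H)$ form a semialgebraic set of dimension at most

$$(p-1)+(m+1)+\frac{p(p-1)}2-1=\frac{p(p+1)}2+m-1.$$

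Map such a quadruple to $(Q_0,b)=(H+\theta I-\sum y_iQ_i,\ q(x))$. The target has dimension $p(p+1)/2+m$, so the image is a null set. The first claim follows from Fubini's theorem.

For (3.4), take $b$ such that $f$ is Morse–Bott and every perturbed objective $f_\nu$ has only nondegenerate stationary points on $M_b$. Choose disjoint thin tubular neighborhoods of the stationary components of $f$, and consider a component of index $j$.

For large $\nu$, the restriction of $f_\nu$ to each normal disc has exactly one stationary point. This point is nondegenerate of index $j$ in the disc, and it depends smoothly on the disc. These points form a compact manifold $Z_\nu$.

A minimizer of $f_\nu$ on $Z_\nu$ is stationary on $M_b$. At this point, the tangent spaces of $Z_\nu$ and of the disc are complementary, and they are orthogonal with respect to the Hessian. The Hessian is positive semidefinite on the first of them, so the Morse index is $j$. Each component of index $j$ thus contributes a different point to $C_j^{(\nu)}(b)$. □

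The last lemma of this section reads the Morse index from the dual space. Let $U_{k,r}$ be the open set of all $y$ at which $\theta_k$ is simple and $\nabla^2\theta_k$ is nonsingular with exactly $r$ positive eigenvalues.

**Lemma 3.4.** *If $Q_0$ is regular and $0\le j\le p-1-m$, then*

$$\int_WC_j(b)\,db\le\sum_{r=0}^m\int_{U_{j+r,r}}|\det\nabla^2\theta_{j+r}(y)|\,dy. \tag{3.5}$$

*Proof.* Let $b$ lie outside the exceptional null set, and let $x\in M_b$ be stationary of index $j$. Then $\theta$ in (3.2) is a simple eigenvalue $\theta_k(y)$, and $\nabla\theta_k(y)=b$.

On $x^\perp$, the form $H$ is nonsingular with $k$ negative eigenvalues. The $H$-orthogonal complement of $V$ in $x^\perp$ is spanned by the columns of $H^+J$. In this basis, $H$ has the matrix $J^TH^+J=-\frac12\nabla^2\theta_k(y)$.

Since $H$ is nonsingular on $V$, the space $x^\perp$ is the direct sum of $V$ and this complement. Hence $\nabla^2\theta_k(y)$ is nonsingular, and $k=j+r$, where $r$ is its number of positive eigenvalues.

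The pair $(k,y)$ determines $x$ up to sign. Therefore

$$C_j(b)\le\sum_{r=0}^m\#\{y\in U_{j+r,r}\mid\nabla\theta_{j+r}(y)=b\}.$$

Integrating and applying the area formula gives (3.5). □

## 4. An inequality on the dual space

In this section, $y$ is a fixed point at which all eigenvalues of $Q(y)$ are distinct. Let $u_0,\dots,u_{p-1}$ be orthonormal eigenvectors. We call a pair $e=(a,a')$ with $0\le a<a'\le p-1$ an *edge*, and attach to it the vector

$$w_e=\sqrt{\frac2{\theta_{a'}-\theta_a}}\;\big(u_a^TQ_1u_{a'},\dots,u_a^TQ_mu_{a'}\big)^T\in\mathbb R^m. \tag{4.1}$$

Then (2.3) becomes

$$\nabla^2\theta_k=X_k-Y_k,\qquad X_k=\sum_{a<k}w_{(a,k)}w_{(a,k)}^T,\qquad Y_k=\sum_{a>k}w_{(k,a)}w_{(k,a)}^T. \tag{4.2}$$

We say that $(a,a')$ *crosses* $k$ if $a<k\le a'$. In the sum of (4.2) over the first $k$ eigenvalues, the edges with both ends below $k$ cancel. Thus

$$G_k:=-\nabla^2\sigma_k=\sum_{e\text{ crosses }k}w_ew_e^T. \tag{4.3}$$

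A *$(k,r)$-star* is a set of $m$ edges, of which $r$ have the form $(a,k)$ and $m-r$ have the form $(k,a)$. For a set $F=\{e_1,\dots,e_m\}$ of edges, put $D(F)=\det(w_{e_1},\dots,w_{e_m})^2$.

**Lemma 4.1.** *If $y\in U_{k,r}$, then $|\det\nabla^2\theta_k(y)|$ is at most the sum of $D(F)$ over all $(k,r)$-stars $F$.*

*Proof.* The matrices $X_k$ and $Y_k$ are positive semidefinite, and their difference is nonsingular. So their sum is positive definite. A congruence of determinant $\pm1$ takes them to $\operatorname{diag}(\alpha_i)$ and $\operatorname{diag}(\beta_i)$, with $\alpha_i,\beta_i\ge0$.

Exactly $r$ indices satisfy $\alpha_i>\beta_i$, and the others satisfy $\alpha_i<\beta_i$. Hence

$$|\det(X_k-Y_k)|\le\prod_{\alpha_i>\beta_i}\alpha_i\prod_{\alpha_i<\beta_i}\beta_i.$$

The right-hand side is one of the nonnegative terms in the coefficient of $\tau^r$ in $\det(\tau X_k+Y_k)$. By the Cauchy–Binet formula, this coefficient is the stated sum. □

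The stars needed in (3.5) belong to $m+1$ different eigenvalues. The key observation is that one mixed determinant contains all of them.

**Lemma 4.2.** *Let $0\le j\le p-1-m$. If $m\ge2$, then*

$$\sum_{r=0}^m\ \sum_{F\text{ a }(j+r,\,r)\text{-star}}D(F)\le[G_{j+1},\dots,G_{j+m}]. \tag{4.4}$$

*If $m=1$, the inequality holds with the right-hand side doubled.*

*Proof.* Let $F$ be a $(k,r)$-star with $k=j+r$. List the other endpoints of its edges in increasing order:

$$a_1<\dots<a_r<k<a_{r+1}<\dots<a_m.$$

Let $e_i$ be the edge that joins $a_i$ and $k$. The $a_i$ are distinct integers. For $i\le r$, this gives

$$a_i\le k-1-(r-i)<j+i\le k,$$

and for $i>r$ it gives

$$k<j+i=k+(i-r)\le a_i.$$

In both cases $e_i$ crosses $j+i$. By (2.4) and (4.3), $D(F)$ is one of the nonnegative terms of $[G_{j+1},\dots,G_{j+m}]$.

For $m\ge2$, a star determines its center $k$. So no set $F$ occurs twice on the left of (4.4), and the inequality follows. For $m=1$, an edge occurs at most twice, once for each endpoint. □

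## 5. Mean number of stationary points

We can now prove the general theorem. The constants $\kappa_m$ are defined in (1.5).

**Theorem 5.1.** *For all real symmetric matrices $Q_0,\dots,Q_m$ of any order and all $j\ge0$,*

$$\int_WC_j(b)\,db\le\kappa_m\binom{j+m}m\operatorname{vol}W. \tag{5.1}$$

*Proof.* If $j>p-1-m$, then $C_j=0$ almost everywhere. So let $j\le p-1-m$. By Lemma 3.3 and Fatou's lemma, we may assume that $Q_0$ is regular.

The discriminant of the characteristic polynomial of $Q(y)$ is then a polynomial in $y$ that does not vanish at $y=0$. Hence the open set $U$ on which all eigenvalues are distinct has a null complement. For $m\ge2$, Lemmas 3.4, 4.1, and 4.2 give

$$\int_WC_j(b)\,db\le\int_U[G_{j+1},\dots,G_{j+m}]\,dy.$$

By Lemma 2.1, we may apply Lemma 2.3 to $\varphi_i=-\sigma_{j+i}/(j+i)$ with $K=-W$. The last integral is therefore at most

$$m!\,(j+1)\cdots(j+m)\operatorname{vol}W=(m!)^2\binom{j+m}m\operatorname{vol}W.$$

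For $m=1$, the same argument applies with the factor 2 from Lemma 4.2. □

*Example 5.2.* Split $x$ into $m+1$ blocks $x^{(0)},\dots,x^{(m)}$, each with coordinates numbered $0,\dots,j$. Let

$$q_i(x)=\|x^{(i)}\|^2\quad(1\le i\le m),\qquad f(x)=\sum_{i=0}^m\sum_{a=0}^ja\,\big(x^{(i)}_a\big)^2.$$

Then $W$ is a simplex. For $b$ in its interior, the feasible set is a product of $m+1$ spheres. At a stationary point, block $i$ has a single nonzero coordinate $a_i$, and the Morse index is $a_0+\dots+a_m$. Counting signs, and identifying $x$ with $-x$, we get

$$C_j(b)=2^m\binom{j+m}m.$$

So (5.1) holds with equality for $m=1,2$ and every $j$. For every $m$, its dependence on $j$ is exact.

The set $M_b$ is the intersection of the $m$ real projective quadrics $x^T(Q_i-b_iI)x=0$. Let $\beta_j$ denote the $j$th Betti number over any field.

**Corollary 5.3.** *For all real symmetric $Q_1,\dots,Q_m$ and all $j\ge0$,*

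$$\int_W\beta_j(M_b)\,db\le\kappa_m\binom{j+m}m\operatorname{vol}W.$$

*Proof.* Choose a regular $Q_0$. The Morse inequalities give $\beta_j(M_b)\le C_j(b)$ for almost every $b$. □

For example, three quadrics can meet in about $p^2/4$ components [11], but the mean number of components over $W$ is at most 36. In this averaged form, the question of Pasechnik and Shapiro has a positive answer for every $m$.

## 6. Distribution of local solutions

Let $\Phi,h_1,\dots,h_m$ be polynomials of degree at most two on $\mathbb R^n$, not necessarily convex. Consider

$$\min\ \Phi(d)\quad\text{subject to}\quad h_i(d)\le t_i,\quad i=1,\dots,m. \tag{6.1}$$

Let $N(t)$ be the number of connected components of its set of local solutions, with $N(t)=0$ if there is no feasible point. Let $T$ be the convex hull of the set of all $t$ for which (6.1) is feasible.

**Theorem 6.1.** *Let $\omega(t)=\omega_0+\sum_{i=1}^m\omega_it_i$, with $\omega_1,\dots,\omega_m>0$. Assume that $\omega(h_1(d),\dots,h_m(d))$ is a strictly convex, positive function of $d$. Then*

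$$\int_T\frac{N(t)}{\omega(t)^{m+1}}\,dt\le\kappa_m\int_T\frac{dt}{\omega(t)^{m+1}}<\infty. \tag{6.2}$$

*Proof.* By scaling the $h_i$ and adding constants to them, we may assume that $\omega(t)=1+\sum t_i$. Introduce $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^n\times\mathbb R^m$ and the quadratic forms

$$f(x)=x_0^2\,\Phi(x'/x_0),\qquad q_i(x)=x_0^2\,h_i(x'/x_0)+(x''_i)^2.$$

By assumption, the form $x_0^2+\sum q_i(x)$ is positive definite. We take it as $\|x\|^2$, which amounts to a linear change of coordinates. This gives a problem of the form (3.1).

The map $\pi(t)=t/\omega(t)$ is a diffeomorphism from $\{\omega>0\}$ onto $\{\sum b_i<1\}$. It takes segments to segments, and its Jacobian is $\omega^{-m-1}$.

Let $b=\pi(t)$. On $M_b$ we have $x_0^2=1-\sum b_i=1/\omega(t)$. Writing $x=x_0(1,d,s)$ identifies $M_b$ with

$$\{(d,s)\mid h_i(d)+s_i^2=t_i,\ i=1,\dots,m\}, \tag{6.3}$$

and $f$ with $\Phi(d)/\omega(t)$.

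The projection $(d,s)\mapsto d$ maps (6.3) onto the feasible set of (6.1). If feasible points converge to $d$, their slacks can be chosen to converge to any given slack $s$ of $d$. Hence $(d,s)$ is a local solution if and only if $d$ is. A continuous surjection does not increase the number of components, so

$$N(t)\le C_0(\pi(t))\quad\text{for almost every }t.$$

Finally, the values of $q$ at unit vectors with $x_0\ne0$ are exactly the points $\pi(t)$ with $t$ feasible. These vectors are dense in the sphere. So $W$ is the closure of the convex set $\pi(T)$, and $\operatorname{vol}W=\int_T\omega^{-m-1}dt$. Now (6.2) follows from (5.1) with $j=0$. □

For ellipsoidal constraints, the weight can be chosen independently of the data.

**Theorem 6.2.** *Let $h_i(d)=\|A_i^Td+c_i\|^2/\rho_i^2$, where the $\rho_i>0$ are arbitrary and $\sum A_iA_i^T$ is positive definite. Let $t$ have the probability density $m!\,(1+\sum t_i)^{-m-1}$ on $\mathbb R^m_+$. Then*

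$$\mathbb E\,[\,N(t)\mid\text{(6.1) is feasible}\,]\le\kappa_m. \tag{6.4}$$

*In particular, (1.4) holds for every CDT subproblem, even conditionally on feasibility. The constant 4 in (1.4) cannot be decreased.*

*Proof.* The feasible vectors $t$ form a convex subset of $\mathbb R^m_+$. So (6.4) is (6.2) with $\omega=1+\sum t_i$. For (1.4), take $h_1=\|d\|^2/\Delta_0^2$ and $h_2=\|A^Td+c\|^2/\xi_0^2$.

For sharpness, let $n=2$, $A=(\gamma,0)^T$, $c=0$, and $\Phi(d)=-\|d\|^2-d_1^2$. Whenever $0<\xi<\gamma\Delta$, the four corners of the feasible set are isolated global solutions. The probability of this event tends to 1 as $\gamma\to\infty$. □

A feasible CDT subproblem has $N\ge1$. By Markov's inequality, its conditional probability of having more than $k$ components of local solutions is therefore at most $3/k$.

The freedom to choose $\Delta_0$ and $\xi_0$ gives bounds for more familiar distributions.

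**Corollary 6.3.** *Fix any $B,g,A,c$. Let $\log\Delta$ and $\log\xi$ be independent and uniformly distributed on two intervals of length $\log R$, placed anywhere. If $R=2$, then $\mathbb E N<45$. As $R\to\infty$, we have $\mathbb EN\le4+o(1)$, uniformly in the dimension, the data, and the position of the intervals.*

*Proof.* Regard $N$ as a function of $s=(\log\Delta^2,\log\xi^2)$. Then $s$ is uniform on a square $S$ of side $L=2\log R$. Inequality (1.4) says that, for every $s^0\in\mathbb R^2$,

$$\int N(s)\,\phi(s-s^0)\,ds\le4,\qquad\phi(s)=\frac{2e^{s_1+s_2}}{(1+e^{s_1}+e^{s_2})^3}. \tag{6.5}$$

For $R=2$, take $s^0$ at the center of $S$. Since $\phi$ is log-concave, the minimum of $\phi(s-s^0)$ on $S$ is attained at a vertex. It equals $16/343$. Hence $\mathbb EN\le343/(4\log^24)<45$.

For the second claim, integrate (6.5) over $s^0$ in the concentric square of side $L+2\sqrt L$. This gives

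$$\mathbb EN\cdot\int_{[-\sqrt L,\sqrt L]^2}\phi\,ds\le4\big(1+2/\sqrt L\big)^2,$$

and the integral on the left tends to 1. □

In the method of Powell and Yuan [20], $\xi$ lies between the minima of $\|A^Td+c\|$ over two balls whose radii are fixed fractions of $\Delta$. This interval can be very short compared with $\xi$, so Corollary 6.3 does not cover it. A different choice of $\omega$ does. We make no attempt to optimize the constant.

**Theorem 6.4.** *Fix any $B,g,A,c$ and $\Delta_0>0$. Let $\Delta^2$ and $\delta^2$ be independent and uniformly distributed on $[\Delta_0^2,2\Delta_0^2]$ and $[\Delta_0^2/4,\Delta_0^2/2]$, respectively. Let*

$$\xi=\min_{\|d\|\le\delta}\|A^Td+c\|. \tag{6.6}$$

*Then $\mathbb EN<1300$.*

*Proof.* Scale $d$ so that $\Delta_0=1$. Regard $N$ as a function of $u=\Delta^2$ and $v=\xi^2$, and put $w=\delta^2$. The function

$$\psi(w)=\min\{\|A^Td+c\|^2\mid\|d\|^2\le w\}$$

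is convex and nonincreasing. Let $-\eta\le0$ be a subgradient of $\psi$ at 1. Every feasible pair $(u,v)$ satisfies

$$u\ge0,\qquad \ell(u,v):=v-\psi(1)+\eta(u-1)\ge0.$$

For any $\tau>0$, Theorem 6.1 applies with $\omega=1+u+\ell/\tau$. It gives

$$\iint_T N\omega^{-3}\,du\,dv\le4\int_0^\infty\!\!\int_0^\infty(1+u+\ell/\tau)^{-3}\,du\,d\ell=2\tau. \tag{6.7}$$

Define $\bar N(z)=\int_1^2N(u,\psi(1)+z)\,du$ for $z\ge\eta/2$, and $\bar N(z)=0$ otherwise. If $1\le u\le2$ and $v=\psi(1)+z$ with $\eta/2\le z\le\tau$, then $\ell\le3\tau$, and so $\omega\le6$. Thus (6.7) implies

$$\int_0^\tau\bar N(z)\,dz\le432\,\tau\quad\text{for all }\tau>0. \tag{6.8}$$

Let $w_1$ be the smallest $w\in[1/4,1]$ with $\psi(w)=\psi(1)$. We treat the ranges $w<w_1$ and $w\ge w_1$ separately.

On $[1/4,w_1]$, the function $z=\psi(w)-\psi(1)$ is strictly decreasing. Its inverse $w(z)$ is convex and decreasing on an interval $[0,z_1]$. Therefore $\chi(z)=-w'(z)$ is nonnegative and nonincreasing, and $\int_0^{z_1}\chi\,dz\le3/4$. Such a function is a positive mixture of indicator functions of intervals $(0,\tau)$. Hence (6.8) gives

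$$\int_0^{z_1}\bar N(z)\chi(z)\,dz\le432\cdot\tfrac34=324.$$

For $w\le1/2$ we have $z\ge\eta(1-w)\ge\eta/2$. Since $w$ has density 4, the event $w<w_1$ contributes at most 1296 to $\mathbb EN$.

If $w_1\le w\le1/2$, then $\psi$ is constant on $[w,1]$, and hence on $[w,\infty)$. So $\xi$ is the unconstrained minimum of $\|A^Td+c\|$, and (1.3) defines an affine subspace. The problem is then a trust region subproblem in this subspace. Its global solutions form the intersection of an affine subspace with a ball or a sphere, which has at most two components. There is at most one other local solution [16]. This event therefore contributes at most 3. □

## 7. Examples

The first example shows that (1.4) has no pointwise version, and that it is not enough to average over $\xi$.

*Example 7.1.* Let $n\ge2$ and $d=(s,z_1,\dots,z_{n-1})$. For $a=1,\dots,n-1$, put

$$\epsilon=\frac1{2(n-1)},\qquad s_a=1-a\epsilon,\qquad\gamma_a=\frac{3-s_a}{1-s_a}=1+\frac2{a\epsilon}.$$

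Take $\Delta=1$, and choose $A$, $c$, and $\Phi$ (up to a constant) so that

$$\|A^Td+c\|^2=(s-1)^2+\sum_a\gamma_az_a^2,\qquad\Phi(d)=\sum_a\frac{z_a^2}{1-s_a^2}-\|d\|^2-\|A^Td+c\|^2.$$

We claim that

$$N(1,2)\ge2(n-1),\qquad\int_4^5N(1,\sqrt v)\,dv\ge2\log n. \tag{7.1}$$

Fix $a$ and $s\in(s_a-\epsilon/2,s_a]$. Consider the two points with $z_a=\pm\sqrt{1-s^2}$ and all other $z_e$ equal to zero. Both constraints are active at these points when

$$\xi^2=2-2s+\frac2{a\epsilon}(1-s^2).$$

This expression equals 4 at $s=s_a$. At $s=s_a-\epsilon/2$ it equals $4+\epsilon+(2/a)(s_a-\epsilon/4)$, which is at least $4+1/a$ because $s_a\geq1/2$. So every $\xi^2\in[4,4+1/a)$ occurs.

Put $\bar s=2s-s_a\in(s_a-\epsilon,s_a]$, and define

$$P(t)=\frac{(t-s_a)(t-\bar s)}{(1+s_a)(1+\bar s)}.$$

Since $P(-1)=1$, there are $\lambda$ and $\mu$ with

$$P(t)=1+\lambda(1-t^2)+\mu(3-t)(1+t).$$

From $0<P(1)<1$ we get $-1/4<\mu<0$. From $P'(s)=0$ and $s>1/4$ we get $\lambda=\mu(1-s)/s>-3/4$. So $1+\lambda$ and $1+\mu$ are positive. Consider the Lagrangian

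$$\Phi(d)+(1+\lambda)\|d\|^2+(1+\mu)\|A^Td+c\|^2.$$

Its derivative in $s$ is $-P'(s)=0$. Its coefficient of $z_e^2$ is $P(s_e)/(1-s_e^2)$, which is zero for $e=a$ and positive for $e\ne a$. The two constraint gradients span the $(s,z_a)$-plane.

Thus the second order sufficient conditions hold, with independent gradients and positive multipliers, and both points are isolated local solutions. Each $a$ supplies two of them for $4\le\xi^2<4+1/a$. Since $\sum_{a<n}1/a\ge\log n$, this proves (7.1).

One might also try to count local solutions by ordering their multipliers. Theorem 7.4 of [9] states that two local solutions cannot have multipliers $\lambda_1>\lambda_2>0$ and $\mu_1\ge\mu_2>0$ if both Hessians $B+\lambda_iI+\mu_iAA^T$ are nonsingular with one negative eigenvalue. The next example shows that this statement needs additional hypotheses. Our proofs do not use it.

*Example 7.2.* Let $A=I$, $\Delta=\xi=5$, and

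$$B=-\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad g=\begin{pmatrix}8\\7\end{pmatrix},\qquad c=\begin{pmatrix}-8\\0\end{pmatrix}.$$

The two circles meet transversally at $(4,3)^T$ and $(4,-3)^T$. These points satisfy

$$(B+\lambda I+\mu AA^T)d=-(g+\mu Ac)$$

with $(\lambda,\mu)=(7,1)$ and $(1,1)$, respectively. The multipliers are positive and $n=2$, so both points are strict local solutions. The two Hessians have eigenvalues $\{-1,7\}$ and $\{-7,1\}$.

## 8. Conclusions and future work

We have shown that, when the right-hand sides are averaged as in Theorem 6.1, the number of local solutions of a quadratic program is bounded in terms of the number of constraints alone. For the CDT subproblem the exact bound is 4. The connected branches of the dual plane studied in [9] never enter the estimate. However they are arranged, their total contribution is limited by the concavity of two eigenvalue sums.

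For $m\ge3$ we have not determined the best constant in Theorem 5.1. It lies between $2^m$ and $(m!)^2$, and we do not know whether the mean number of local solutions is $2^{O(m)}$.

Our results count local solutions but do not compute them. It would be useful to have a search of the dual space that lists all of them with an expected number of eigenvalue computations independent of the dimension.
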